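# A Critical Dimension for Model Selection with Response-Aided Score-Matching Representatives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The response-aided score-matching representative (RASMR) approach replaces each block of a massive dataset by a few artificial points and computes AIC and BIC from them. We ask how many blocks these criteria need in order to select variables correctly. For binary regression with $N$ observations, $d\ge3$ bounded continuous covariates and $K=O(N)$ regular blocks, we derive the asymptotic law of the representative likelihood ratio. It contains symmetric noise of exact order $N^{1/4}K^{-1/d}$, which persists when the algorithm is run to convergence. When this order dominates the penalty, an irrelevant variable is accepted with probability tending to exactly $1/2$. For $d\ge5$, this happens to both AIC and BIC even with as many blocks as observations. The rate is sharp: in symmetric designs, BIC is consistent if and only if $K\gg N^{d/4}/(\log N)^d$. We also give a penalty that restores consistency in every dimension.

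**Keywords:** Bahadur–Kiefer law; distributed data; information criterion; selection consistency; variable selection

## 1. Introduction

Massive datasets are often stored in pieces that cannot be pooled. Regression models for such data can be fitted by combining local estimates [1], by subsampling [2], or by exchanging model updates [3].

The representative approach of Li and Yang [4] instead fits the model to artificial points that reproduce the score of each data block. Zheng, Li and Yang [5] introduced RASMR, which splits the blocks by the response and the fitted linear predictor so that the representatives are unique. They also proposed selecting variables by the AIC or BIC of the representatives. Recent extensions treat quantile regression [6] and support vector machines [7], with guarantees for the fitted parameters.

To our knowledge, the only published guarantee for selection is Corollary 2 of [5]. It says that, for a fixed dataset, the representative criteria approach the full-data criteria as the blocks shrink to points. It does not say how many blocks a dataset of size $N$ needs. An error bound for a single model cannot settle this, because selection depends on differences between models, in which large errors may cancel.

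In this paper, we find the law of these differences for binary responses. There are three consequences: (1) with $o(N^{d/4})$ blocks, the representative AIC chooses between two correct models like a fair coin; (2) the representative BIC can be consistent in dimension four, but not in dimension five or more; and (3) a larger, explicit penalty restores consistency.

Two classical ideas are related to ours. A criterion evaluated at an estimator that optimizes a different objective acquires a term linear in the estimation error [8], and comparisons of misspecified models may require penalties larger than that of BIC [9]. Such a linear term appears here, but it can vanish. The term that cannot vanish comes from observations crossing the splitting points of RASMR. It is analogous to the remainder in Bahadur's representation of a sample quantile [10], whose limit law was found by Kiefer [11].

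## 2. RASMR for Bernoulli Models

### 2.1. Representatives and Their Likelihood

Let $y_i\in\{0,1\}$, $x_i\in\mathbb R^d$ and $X_i=(1,x_i^T)^T$. Let $G$ be the inverse of the logit, probit, cloglog or loglog link, and write
$$\ell_1=\log G,\qquad \ell_0=\log(1-G),\qquad l(\beta)=\sum_{i=1}^N\ell_{y_i}(X_i^T\beta),\qquad S_y(\eta)=\eta\,\ell_y'(\eta).$$
The function $S_y$ peaks at a point $\tau_y$, with $\tau_0<0<\tau_1$. These are the splitting points in Table 1 of [5]. For the logit link, $\tau_1=-\tau_0\approx1.278$.

We study Algorithm 1 of [5], with the splits prescribed in its Remark A2. Given $\beta$, put $\eta_i=X_i^T\beta$. Each block is split by the response $y$, and then by the position of $\eta_i$ relative to $0$ and $\tau_y$. Ties go to the left. A sub-block $B$ receives weight $|B|$, response $y$, and predictor $\tilde X_B$, where
$$S_y(\tilde\eta_B)=\frac1{|B|}\sum_{i\in B}S_y(\eta_i),\qquad \tilde X_B=\frac{\sum_{i\in B}\ell_y'(\eta_i)X_i}{|B|\,\ell_y'(\tilde\eta_B)},\tag{1}$$
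and $\tilde\eta_B$ lies between the extreme $\eta_i$ of $B$. Note that $\tilde X_B^T\beta=\tilde\eta_B$. The representative log-likelihood
$$Q(\gamma;\beta)=\sum_B|B|\,\ell_y(\tilde X_B^T\gamma)$$
has the same gradient as $l$ at $\gamma=\beta$. The initial estimate $\beta^{(0)}$ is fitted to the block means, and $\beta^{(t)}$ maximizes $Q(\cdot\,;\beta^{(t-1)})$.

A candidate model is a set $\alpha\subseteq\{0,\dots,d\}$ containing the intercept index $0$. Its other coefficients are set to zero. We run RASMR in each model for $T\ge\log_2N$ iterations and define
$$\tilde l_\alpha=Q(\beta_\alpha^{(T)};\beta_\alpha^{(T-1)}),\qquad \widetilde{\mathrm{IC}}(\alpha)=-2\tilde l_\alpha+\lambda_N|\alpha|,\qquad\lambda_N\ge0 .$$
The choices $\lambda_N=2$ and $\lambda_N=\log N$ give the criteria $\widetilde{\mathrm{AIC}}$ and $\widetilde{\mathrm{BIC}}$ of Corollary 2 in [5].

### 2.2. Solving the Score-Matching Equation by a Root Mean Square

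A change of variable makes (1) explicit. All proofs are given in the appendices.

**Lemma 1.** *For each of the four links, $\ell_y''<0$, and*
$$u_y(\eta)=\operatorname{sgn}(\eta-\tau_y)\sqrt{S_y(\tau_y)-S_y(\eta)}$$
*is smooth with $u_y'>0$. In each sub-block, $u_y(\tilde\eta_B)$ is the root mean square of the values $u_y(\eta_i)$, taken with their common sign.*

### 2.3. Sampling Model and Convergence

Let $\beta^*$ be the true parameter, $b^*$ its slope vector, and $\eta^*(x)=(1,x^T)\beta^*$. The true model is $\alpha^*=\{0\}\cup\{j:\beta_j^*\ne0\}$, and a model is *correct* if it contains $\alpha^*$. The law of the data is fixed, while the partition may change with $N$. Put
$$\Delta=K^{-1/d},\qquad \sigma_N=N^{1/4}\Delta .$$

**(C1)** The observations are i.i.d., with $P(y_i=1\mid x_i)=G(\eta^*(x_i))$. The covariates have a positive Lipschitz density on $\Omega=[-1,1]^d$, $d\ge3$. The vector $b^*$ is nonzero and has a zero entry. The function $\eta^*$ takes the value $\tau_0$ or $\tau_1$ in the interior of $\Omega$.

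**(C2)** The blocks come from a nonrandom partition of $\Omega$ into $K$ convex cells. For a fixed $\rho>0$, each cell has diameter at most $\Delta/\rho$ and contains a ball of radius $\rho\Delta$. Moreover, $K_0\le K\le N/\rho$, where $K_0$ is a sufficiently large constant depending on $\rho$ and the law of the data.

**(C3)** Let $\mu_\tau(t)$ be the area of the part of the hyperplane $\{\eta^*=\tau\}$ within distance $t$ of a cell boundary. For a fixed $C_0$, we have $\mu_\tau(t)\le C_0t/\Delta$ for $0<t\le\Delta$ and $\tau\in\{\tau_0,0,\tau_1\}$.

For the logit link, the last part of (C1) says that the success probability crosses a level of about $0.22$ or $0.78$. Condition (C3) excludes cell faces that run along a splitting hyperplane (see also Remark 1).

We call the design *symmetric* if the covariate density and the partition are invariant under $x_j\mapsto-x_j$ for every $j\notin\alpha^*$.

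**Example 1.** Equal-width grids with $K_0\le K=O(N)$ satisfy (C2). They satisfy (C3) whenever $b^*$ has two nonzero entries, since each of the $O(1/\Delta)$ grid hyperplanes then contributes area $O(t)$. With uniform covariates, the design is symmetric.

Let $\hat\beta_\alpha$ be the full-data maximum likelihood estimate. The next lemma, in the spirit of the convergence analysis in [4], shows that RASMR estimates the parameters very accurately.

**Lemma 2.** *Under (C1) and (C2), with probability tending to one,*
$$\|\beta_\alpha^{(t)}-\hat\beta_\alpha\|\le2^{-t-1}\quad\text{and}\quad|\tilde l_\alpha-l(\hat\beta_\alpha)|\le CN\Delta$$
*for all $\alpha$ and $t\ge0$.*

Here and below, $c$ and $C$ are positive constants that do not depend on $N$ or $K$, and $N$ is large.

## 3. Variable Selection Using RASMR

### 3.1. The Representative Likelihood Ratio

Let $\mathcal I$ be the Fisher information of one observation at $\beta^*$. Let $\mathcal I_\alpha^-$ be the inverse of its $\alpha\times\alpha$ block, padded with zeros.

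**Theorem 1.** *Assume (C1)–(C3), and let $M=M_N\to\infty$ with $M=O(N^{1/16})$. There are nonrandom vectors $g_N$ and seminorms $q_N$ on $\mathbb R^{d+1}$ satisfying*
$$\|g_N\|\le C\sqrt N\Delta,\qquad c\max_{j\notin\alpha^*}|\xi_j|\le q_N(\xi)\le C\|\xi\|,\tag{2}$$
*with the following property. For distinct correct models $\alpha,\alpha'$ and $\Pi=\mathcal I_\alpha^--\mathcal I_{\alpha'}^-$,*
$$\tilde l_\alpha-\tilde l_{\alpha'}=g_N^T\Pi U_N+\sigma_N\,q_N(\Pi U_N)^{1/2}\,W_N+O_p\big(M^3+\sigma_NM^{-1/2}\big),\tag{3}$$
*where $(U_N,W_N)$ converges in distribution to independent $U\sim N(0,\mathcal I)$ and $W\sim N(0,1)$. In a symmetric design, $\Pi g_N=0$.*

Informally, the two fitted parameters differ by about $N^{-1/2}$, so about $\sqrt N$ observations change sub-block between the models. By Lemma 1, each crossing of $\tau_y$ changes the representative log-likelihood by an amount of order $\Delta$. The sum of these changes fluctuates on the scale $N^{1/4}\Delta$.

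### 3.2. Selection Probabilities

When one irrelevant variable is offered, the full-data AIC accepts it with limiting probability $P(\chi_1^2>2)\approx0.157$, and the full-data BIC with limiting probability zero. The representative criteria behave differently.

**Theorem 2.** *Assume (C1)–(C3), $\sigma_N\to\infty$ and $\lambda_N=o(\sigma_N)$. For any two distinct correct models,*
$$P\big(\widetilde{\mathrm{IC}}(\alpha)<\widetilde{\mathrm{IC}}(\alpha')\big)\longrightarrow\tfrac12 .$$
*If the design is symmetric and $\alpha=\alpha^*\cup\{j\}$ with $j\notin\alpha^*$, there are constants $c_N\in[c,C]$ such that*
$$\frac{\tilde l_\alpha-\tilde l_{\alpha^*}}{c_N\sigma_N}\ \xrightarrow{\ d\ }\ |Z|^{1/2}W,$$
*where $Z$ and $W$ are independent standard normal variables.*

Thus, in symmetric designs, Kiefer's law takes the place of Wilks' chi-square law.

### 3.3. Consistent Penalties and the Critical Dimension

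A criterion is *consistent* if $\alpha^*$ is its unique minimizer with probability tending to one.

**Theorem 3.** *Assume (C1)–(C3), $\lambda_N\to\infty$ and $\lambda_N=o(N)$.*

1. *If $\widetilde{\mathrm{IC}}$ is consistent, then $\lambda_N/(N^{1/4}K^{-1/d})\to\infty$.*
2. *In a symmetric design, this condition is also sufficient.*
3. *In every design, $\lambda_N/(N^{1/2}K^{-1/d})\to\infty$ is sufficient.*

Since $\sigma_N\ge cN^{1/4-1/d}$, Theorems 2 and 3 give the following corollary.

**Corollary 1.** *Assume (C1)–(C3).*

1. *If $d\ge5$, both $\widetilde{\mathrm{AIC}}$ and $\widetilde{\mathrm{BIC}}$ prefer any given overfitted model to $\alpha^*$ with probability tending to $1/2$, whatever the value of $K$.*
2. *If $d=4$, the same holds for $\widetilde{\mathrm{AIC}}$ whenever $K=o(N)$.*
3. *In a symmetric design, $\widetilde{\mathrm{BIC}}$ is consistent if and only if $K(\log N)^d/N^{d/4}\to\infty$. This is compatible with $K=o(N)$ exactly when $d\le4$.*

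**Remark 1.** Condition (C3) is unnecessary for most intercepts. Fix $b^*$ and partitions satisfying (C2) with $K\to\infty$, such as regular Voronoi partitions with predetermined centers. Then the probability in Theorem 2 converges to $1/2$ in Lebesgue measure over the intercepts allowed by (C1).

**Remark 2.** Algorithm 2 of [5] splits a sub-block again if its delta ratio exceeds a threshold. This ratio is the distance from $\tilde X_B$ to the sub-block mean, divided by the sub-block radius. It is bounded by a constant here, because $|\ell_y'(\eta_i)/\ell_y'(\tilde\eta_B)-1|$ is at most a constant times the radius. Our results therefore cover Algorithm 2 when its threshold exceeds that constant. Smaller thresholds, which may include the default value, are not covered.

## 4. Conclusions

RASMR recovers the full-data estimates from a bounded number of blocks. Selection with the usual penalties is much more demanding. Up to logarithms, it requires $N^{d/4}$ regular blocks, which exceeds the sample size when $d\ge5$.

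If only the representatives are available, the penalty $\lambda_N=\sqrt N K^{-1/d}\log N$ is consistent by Theorem 3. If one more pass through the data is allowed, it is better to evaluate $l(\beta_\alpha^{(T)})$, as in Corollary 1 of [5]. By Lemma 2, this is within $O_p(1/N)$ of the maximized log-likelihood.

Our results assume bounded covariates and predetermined cells of comparable size and shape. They do not cover unbounded covariates, clustering on the same sample, or blocks that are made thin along the fitted linear predictor.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Replacing $G(\eta)$ by $1-G(-\eta)$ permutes the four links and exchanges the responses, so we take $y=1$. Let $k=(\log\ell_1')'$.

For logit, $k=-G$. For loglog, $k=-1$. For cloglog, $k=1-t/(1-e^{-t})$ with $t=e^\eta$. For probit, $k=E(W-\eta\mid W<\eta)$ and $k'=-\operatorname{Var}(W\mid W<\eta)$, with $W$ standard normal. In each case $k<0$ and $k'\le0$. Hence $\ell_1''=k\ell_1'<0$.

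In $S_1'=\ell_1'(1+\eta k)$, the second factor is at least one for $\eta\le0$, has negative derivative for $\eta>0$, and tends to $-\infty$. So $S_1'$ has one zero, which is simple. Thus $S_1(\tau_1)-S_1(\eta)$ is $(\eta-\tau_1)^2$ times a smooth positive function, and $u_1$ is smooth with $u_1'>0$. Substituting $S_1=S_1(\tau_1)-u_1^2$ into (1) gives the last claim. ∎

**Proof of Lemma 2.** The expected log-likelihood is strictly concave and tends to $-\infty$ at infinity. Hence $\hat\beta_\alpha$ converges in probability to its maximizer in model $\alpha$. With probability tending to one, $-\nabla^2l\succeq cN I$ on the unit ball around $\hat\beta_\alpha$.

For $\beta$ in this ball, (1) gives $\tilde X_B=X_i+O(\Delta)$ for $i\in B$. So the Hessian of $Q(\cdot\,;\beta)-l$ is $O(N\Delta)$ on the ball. Its gradient vanishes at $\beta$, and therefore
$$\|\nabla_\gamma Q(\hat\beta_\alpha;\beta)\|\le CN\Delta\|\beta-\hat\beta_\alpha\|.$$
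For large $K_0$, the concave function $Q(\cdot\,;\beta)$ has curvature at least $cN$ on the ball. Its maximizer is then within $C\Delta\|\beta-\hat\beta_\alpha\|$ of $\hat\beta_\alpha$.

The log-likelihood of the block means has gradient $O(N\Delta)$ at $\hat\beta_\alpha$, so the same argument gives $\|\beta^{(0)}_\alpha-\hat\beta_\alpha\|\le C\Delta$. Taking $C\Delta\le1/2$ proves the first claim. The second follows from $|Q-l|\le CN\Delta$ on the ball. ∎

## Appendix B. Proof of Theorem 1

### B.1. Core and Marginal Observations

Put $\varepsilon=M/\sqrt N$ and $\eta_i^*=\eta^*(x_i)$. Since $\Delta\ge cN^{-1/3}$, we have $M\varepsilon/\Delta\to0$. Consider the three slabs $\{|\eta^*-\tau|\le\varepsilon\}$, $\tau\in\{\tau_0,0,\tau_1\}$. For large $K_0$, a cell meeting one slab stays at distance at least $c$ from the others.

Call observation $i$ *marginal* if $|\eta_i^*-\theta_i|\le\varepsilon$ for some $\theta_i\in\{0,\tau_{y_i}\}$, and *core* otherwise. The number of marginal observations has mean $O(N\varepsilon)$ and second moment $O(N^2\varepsilon^2)$. Core observations do not change sub-block as $\beta$ ranges over
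$$\Theta=\Big\{\beta:\ \sup_{x\in\Omega}|(1,x^T)(\beta-\beta^*)|\le\varepsilon/2\Big\}.$$

From now on, $B$ is a label consisting of a cell, a response $y$, and one of the three intervals cut by $0$ and $\tau_y$. Write $u=u_y$ and $\psi=\ell_y\circ u^{-1}$. For a list of $n$ numbers $u_i$ of common sign, with signed root mean square $r$, put
$$\Phi=n\psi(r)-\sum_i\psi(u_i),$$
and put $\Phi=0$ for the empty list. By Lemma 1, the error $D(\beta)=Q(\beta;\beta)-l(\beta)$ is the sum of $\Phi$ over the sub-blocks, with $u_i=u(X_i^T\beta)$.

For a label $B$, the symbols $n$, $r(\beta)$ and $\Phi_B(\beta)$ refer to its core members only. An omitted argument means $\beta^*$.

We repeatedly use the following fact.

**(G)** *Condition on $y_i$ and on $x_i$ lying in a convex subset of $\Omega$ of positive volume, on which the range of $\eta^*$ has length $w$. Then $\eta_i^*$ has density at most $C/w$.*

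Indeed, the joint density of $(x_i,y_i)$ is bounded above and below. Also, by comparison with two cones, the volume of a convex body is at least $1/d$ times its width times the area of any perpendicular section.

Call $B$ *adjacent* if its cell meets the slab around an endpoint $\tau$ of its interval. In that case, let $v=u(\tau)$, and let $A_B$ count the marginal observations with its cell and response. Let $w_B$ be $\varepsilon$ plus the length of the range of $\eta^*$ on the part of the cell where $\eta^*$ is within $\varepsilon$ of the interval. Then $w_B\le C\Delta$, and all core values $u_i$ are within $Cw_B$ of $v$.

Call an adjacent $B$ *thick* if $w_B\ge C_1\varepsilon$, for a large constant $C_1$, and *thin* otherwise. Let $p$ and $p'$ be the probabilities that an observation is counted in $n$ and in $A_B$, respectively. For thick $B$, (G) gives $p'/p\le C\varepsilon/w_B$. Since $E[(1+\mathrm{Bin}(N-2,p))^{-1}]\le((N-1)p)^{-1}$, we obtain
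$$E\frac{A_B(A_B-1)}{n+1}\le\frac{Np'^2}{p}\le\frac{C\varepsilon}{w_B}EA_B\qquad(B\text{ thick}).\tag{A1}$$

For adjacent $B$ and $s\ge0$, define $r_s$, with the sign of $r$, by $r_s^2=(nr^2+sv^2)/(n+s)$. Set $r_s=v$ if $n=0$. Differentiating $(n+s)\psi(r_s)$ in $s$ shows that appending $a$ copies of $v$ to the core list increases $\Phi$ by
$$\int_0^a\kappa(r_s)\,ds,\qquad \kappa(z)=\psi(z)-\psi(v)+\psi'(z)\frac{v^2-z^2}{2z}.\tag{A2}$$
We have $\kappa(v)=0$, and $\kappa$ is Lipschitz on the relevant range: either $v=0$ and the singularity cancels, or $|z|\ge c$.

Put $j_B=\int_0^1\kappa(r_s)\,ds$, evaluated at $\beta^*$. A marginal observation $i$ has two possible labels, $B^-$ below $\theta_i$ and $B^+$ above it. Its *jump* is $J_i=j_{B^+}-j_{B^-}$. The numbers $j_B$ depend only on core observations, and $|j_B|\le Cw_B$. In particular, $|J_i|\le C\Delta$.

### B.2. Uniform Expansion of the Error

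**Lemma A1.** *Let $\Gamma=\sum_B\nabla\Phi_B(\beta^*)$. Then $E\|\Gamma\|\le CN\Delta$. For some $D_0$ not depending on $\beta$,*
$$D(\beta)=D_0+\Gamma^T(\beta-\beta^*)+\sum_{i\ \mathrm{marginal}}J_i\,1\{X_i^T\beta>\theta_i\}+R(\beta),\tag{A3}$$
*where $E\sup_\Theta|R|\le CM^2$.*

**Proof.** Fix $\beta\in\Theta$, and suppose that $B$ has $a\ge1$ marginal members at $\beta$.

*Step 1: moving the marginal values to $v$.* These values are within $C\varepsilon$ of $v$. Let $z$ and $z'$ be the signed root mean squares before and after replacing them by $v$. We claim that $(n+a)|z-z'|\le Ca\varepsilon$.

If $v\ne0$, this follows from $(n+a)|z^2-z'^2|\le Ca\varepsilon$ and $|z|\ge c$. If $v=0$, then $(n+a)|z^2-z'^2|\le Ca\varepsilon^2$. When $n\ge a$, we use $|z'|\ge c\varepsilon$, which holds because core values have modulus at least $c\varepsilon$. When $n<a$, we use $|z-z'|\le C\varepsilon$. Hence the replacement changes $\Phi$ by $O(a\varepsilon)$.

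*Step 2: linearizing in $a$.* The triangle inequality for a weighted Euclidean norm gives $|r_s(\beta)-r_s(\beta^*)|\le C\varepsilon$. So (A2) may be evaluated at $\beta^*$, at a cost of $O(a\varepsilon)$. For $n\ge1$,
$$|r_s-r|\le\frac{s}{n+s}\,\frac{|v^2-r^2|}{|r|}\le\frac{Cw_Bs}{n+s}.$$
The integral (A2) equals $aj_B$ if $a=1$ or $n=0$. Otherwise the difference is at most $Cw_Ba^2/(n+a)$. In all cases it is at most
$$Cw_B\min\Big\{A_B,\ \frac{A_B(A_B-1)}{n+1}\Big\}.$$
This has expectation at most $C\varepsilon EA_B$, by (A1) for thick $B$ and directly for thin $B$. The errors in Steps 1 and 2 are therefore bounded, uniformly in $\beta$, by a variable with mean $O(N\varepsilon^2)=O(M^2)$. Up to a constant, $\sum_Baj_B$ is the sum in (A3).

*Step 3: linearizing the core terms.* Let dots denote derivatives in $\beta$ along a unit vector, and bars denote averages over core members. Both $u_i$ and $\dot u_i$ vary by $O(\Delta)$ within $B$. We have
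$$r\dot r=\overline{u\dot u},\qquad r\ddot r=\overline{\dot u^2}-\dot r^2+\overline{u\ddot u},\qquad \overline{\dot u^2}-\dot r^2=\frac{\sum_{i,k}(u_i\dot u_k-u_k\dot u_i)^2}{2n^2r^2}.$$
The last quantity lies between $0$ and $C\min(1,\Delta^2/r^2)$, and vanishes if $n=1$. Also, $\dot r=\dot u_i\,\bar u/r+O(\Delta)$ for each member $i$, and $0\le1-\bar u/r\le C\min(1,\Delta^2/r^2)$. Since $|r(\beta)|\ge c|r|$ on $\Theta$, it follows that
$$\|\nabla\Phi_B\|\le Cn\{\Delta+\min(1,\Delta^2/r^2)\},$$
$$\sup_\Theta\|\nabla^2\Phi_B\|\le Cn\{1+1_{n\ge2}\min(|r|^{-1},\Delta^2|r|^{-3})\}.$$

Call $B$ *far* if $|\eta^*-\tau_y|\ge\Delta$ throughout its cell. Then $|r|\ge c|\eta_i^*-\tau_y|$ for each member. Since $\eta_i^*$ has a bounded density,
$$E\sum_{B\ \mathrm{far}}n\Delta^2|r|^{-k}\le CN\Delta^{3-k},\qquad k=2,3.$$

There are $O(\Delta^{1-d})$ other labels, with $O(N\Delta)$ members in expectation. For such a label, let $w$ be the length of the range of $\eta^*$ on its convex core region. Then $En\le CNw\Delta^{d-1}$. For $n\ge2$, Jensen's inequality over pairs of members and (G) give
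$$E(|r|^{-1}\mid n)\le E\{(u_1^2+u_2^2)/2\}^{-1/2}\le C/w .$$
So the sum of $E(1_{n\ge2}\,n/|r|)$ over these labels is $O(N)$.

Altogether, $E\|\Gamma\|\le CN\Delta$ and $E\sum_B\sup_\Theta\|\nabla^2\Phi_B\|\le CN$. Since $\Theta$ has diameter $O(\varepsilon)$, Taylor's formula completes the proof. ∎

### B.3. Concentration of the Coefficients

**Lemma A2.** *We have $E\|\Gamma-E\Gamma\|^2\le CN$. For any nonrandom function $\omega$ with $|\omega|\le1$, and $k=1,2$,*
$$\operatorname{Var}\sum_{i\ \mathrm{marginal}}J_i^k\,\omega(x_i,y_i)\le C\Delta^{2k-2}(N\varepsilon\Delta^2+M^4).$$

**Proof.** We use the Efron–Stein inequality [12, Theorem 3.1]. For a square-integrable function $F$ of independent observations, it gives $\operatorname{Var}F\le\sum_iE(F-F_i)^2$ whenever $F_i$ does not depend on observation $i$. We obtain $F_i$ by deleting that observation.

Delete a core member $i$ from a label with $n\ge2$, and mark the new quantities with primes. Then
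$$(n-1+s)(r_s^2-r_s'^2)=u_i^2-r_s^2.\tag{A4}$$

We have $\nabla\Phi_B=\sum_m\{\psi'(r)u_m/r-\psi'(u_m)\}\nabla u_m$. Moreover,
$$\Big|\frac{\psi'(r)}r-\frac{\psi'(r')}{r'}\Big|\le\frac{C|r-r'|}{|rr'|},\qquad\sum_{m\ne i}|u_m|\le(n-1)|r'|.$$
With (A4) at $s=0$, these show that the deletion changes $\Gamma$ by at most $C(1+u_i^2/r^2)$. Deleting a marginal observation or a sole core member does not change $\Gamma$.

Let $h$ be the supremum of $|\eta^*-\tau_y|$ on the core region. For $\zeta<1/2$, a core member satisfies $|\eta_i^*-\tau_y|\le\zeta h$ with probability at most $C\zeta$. This follows from (G), because the event is empty unless the range has length at least $h/2$.

Fix $\zeta$ with $C\zeta\le1/2$. Given $n$, Hoeffding's inequality shows that at least $n/4$ members exceed $\zeta h$, and hence $|r|\ge ch$, except with probability $e^{-n/8}$. Since always $u_i^2/r^2\le n$,
$$E(u_i^4/r^4\mid n)\le C+n^2e^{-n/8}\le C.$$
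Summing over observations proves the first claim.

For the second claim, deleting a marginal observation changes the sum by $O(\Delta^k)$. These deletions contribute $O(N\varepsilon\Delta^{2k})$.

Deleting a core member of an adjacent $B$ changes $j_B$ by at most $Cw_B(1+|u_i/r|)/n$. For $n\ge2$, this follows from (A4) and $|r_s|\ge|r|/\sqrt2$ for $s\le1$. For $n=1$, it follows from $|j_B|\le Cw_B$. The change affects $A_B$ terms. Since $\sum_iu_i^2/r^2=n$, these deletions contribute at most
$$C\Delta^{2k-2}\sum_BE\frac{w_B^2A_B^2}{n+1}.$$
By (A1), the thick labels contribute $O(N\varepsilon\Delta^2)$ to the last sum. The thin labels contribute at most $C\varepsilon^2E(\sum_BA_B)^2=O(M^4)$. ∎

### B.4. Evaluation at the Fitted Parameters

The jumps and the fitted parameters depend on the same data. We separate them by conditioning on everything except the positions of marginal observations across their slabs.

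*Step 1: conditioning.* The *fiber* of a marginal observation is the segment through $x_i$, parallel to $b^*$, joining the two faces of its slab. Let $x_i^\circ$ be its midpoint, $X_i^\circ=(1,x_i^{\circ T})^T$ and $t_i=\eta_i^*-\theta_i$. Call the observation *regular* if its fiber lies in the interior of one cell.

We use (C3) only through the weaker bound
$$\mu_\tau(\varepsilon/\|b^*\|)\le CM\varepsilon/\Delta=o(1).\tag{A5}$$
It shows that the expected number of irregular marginal observations is $O(M^3/\Delta)$. They contribute $O_p(M^3)$ to (A3). All sums below are over regular observations.

Let $\mathcal F$ record all responses, the set of regular observations, their midpoints $x_i^\circ$, and the covariates of all other observations. Then $\Gamma$ and the $J_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the $t_i$ are independent. By (C1), their densities on $[-\varepsilon,\varepsilon]$ are $(1+O(\varepsilon))/(2\varepsilon)$.

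*Step 2: replacing the estimates.* Write $\beta_\alpha=\beta_\alpha^{(T-1)}$. For a correct model, Lemma 2 and Taylor expansion of the score give
$$\beta_\alpha=\beta^*+N^{-1}\mathcal I_\alpha^-\nabla l(\beta^*)+O_p(N^{-1}),\qquad\tilde l_\alpha=l(\beta^*)+D(\beta_\alpha)+O_p(1).$$

Let $U_N$ be $N^{-1/2}\nabla l(\beta^*)$, computed with each regular $x_i$ replaced by $x_i^\circ$. The replacement changes the score by $O_p(N\varepsilon^2)$. Hence $U_N$ is $\mathcal F$-measurable and converges in distribution to $N(0,\mathcal I)$. Moreover,
$$\check\beta_\alpha:=\beta^*+N^{-1/2}\mathcal I_\alpha^-U_N=\beta_\alpha+O_p(\varepsilon^2).$$
Since $M\to\infty$, both $\beta_\alpha$ and $\check\beta_\alpha$ lie in $\Theta$ with probability tending to one. Uniformly in $i$,
$$X_i^T\beta_\alpha-\theta_i=t_i+X_i^{\circ T}(\check\beta_\alpha-\beta^*)+O_p(\varepsilon^2).$$

For fixed $L$, the expected number of $i$ with $|t_i+X_i^{\circ T}(\check\beta_\alpha-\beta^*)|\le L\varepsilon^2$ is $O(LM^2)$, by conditioning on $\mathcal F$. So dropping the $O_p(\varepsilon^2)$ term changes only $O_p(M^2)$ indicators in (A3). Also, $\Gamma^T(\beta_\alpha-\check\beta_\alpha)=O_p(M^2)$.

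With $\xi_N=\Pi U_N$, we conclude that
$$\tilde l_\alpha-\tilde l_{\alpha'}=N^{-1/2}\Gamma^T\xi_N+\sum_iJ_i\chi_i+O_p(M^3),\tag{A6}$$
where
$$\chi_i=1\{t_i>-X_i^{\circ T}(\check\beta_\alpha-\beta^*)\}-1\{t_i>-X_i^{\circ T}(\check\beta_{\alpha'}-\beta^*)\}.$$

*Step 3: the conditional mean.* Work on the $\mathcal F$-measurable event $\check\beta_\alpha,\check\beta_{\alpha'}\in\Theta$. Given $\mathcal F$, the $\chi_i$ are independent. Each is a Bernoulli variable times a fixed sign, with mean
$$\pi_i=(1+O(\varepsilon))\,X_i^{\circ T}\xi_N/(2M).$$
The first two terms of (A6) therefore have conditional mean $\hat g^T\xi_N+O_p(M^2)$, where
$$\hat g=N^{-1/2}\Gamma+(2M)^{-1}\sum_iJ_iX_i^\circ .$$
Put $g_N=E\hat g$. Lemma A1 and $|J_i|\le C\Delta$ give $\|g_N\|\le C\sqrt N\Delta$. Since $N\varepsilon\Delta^2=M\sigma_N^2$, Lemma A2 gives $\hat g-g_N=O_p(M+\sigma_NM^{-1/2})$.

*Step 4: the conditional variance.* Since $\max_i|\pi_i|=O_p(1/M)$, the conditional variance of $V=\sum_iJ_i(\chi_i-\pi_i)$ is $(1+o_p(1))\sigma_N^2\hat q(\xi_N)$, where
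$$\hat q(\xi)=\frac1{2N\varepsilon\Delta^2}\sum_iJ_i^2\,|X_i^{\circ T}\xi|.$$
Put $q_N(\xi)=E\hat q(\xi)$. This is a seminorm bounded by $C\|\xi\|$. By Lemma A2,
$$\operatorname{Var}\hat q(\xi)\le C\|\xi\|^2\{(N\varepsilon)^{-1}+\varepsilon^2/\Delta^2\}\to0.$$
The Lipschitz constant of $\hat q$ is $O_p(1)$. So $\hat q-q_N\to0$ in probability, uniformly on bounded sets.

*Step 5: the lower bound in (2).* Choose $y$ such that $\{\eta^*=\tau_y\}$ meets the interior of $\Omega$. Condition on observation $1$ being regular, with response $y$ and $\theta_1=\tau_y$.

Here $v=0$ and $\kappa(z)=\psi'(0)z/2+O(z^2)$, with $\psi'(0)\ne0$. For large $K_0$, the numbers $j_{B^+}$ and $j_{B^-}$ therefore have weakly opposite signs, and
$$|J_1|\ge c(|r_{B^+}|+|r_{B^-}|),$$
where $r=0$ for an empty core. Thus $J_1^2$ is at least $c$ times the average of $(\eta_i^*-\tau_y)^2$ over the core observations with response $y$ in this cell, if there are any.

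There is at least one with probability at least $c$, because $K\le N/\rho$. Given their number, the average has mean at least $c\Delta^2$, because the cell contains a ball of radius $\rho\Delta$. Hence $E(J_1^2\mid x_1,y_1)\ge c\Delta^2$.

Fix a disc of the hyperplane in the interior of $\Omega$, and let $j\notin\alpha^*$. The $j$th coordinate direction is parallel to the disc. So the part of the disc where $|X^{\circ T}\xi|<\zeta|\xi_j|$ has area at most $C\zeta$. By (A5), irregular midpoints occupy area $o(1)$. Fixing a small $\zeta$ and integrating over the fibers through the rest of the disc gives $q_N(\xi)\ge c|\xi_j|$.

*Step 6: asymptotic normality.* Take $j$ belonging to exactly one of $\alpha,\alpha'$. Then $j\notin\alpha^*$, and $(\Pi U)_j$ is a nondegenerate normal variable. By (2), $1/q_N(\xi_N)=O_p(1)$.

Put $W_N=V/\{\sigma_Nq_N(\xi_N)^{1/2}\}$. Given $\mathcal F$, it is a sum of independent centered terms, uniformly of size $O_p(\Delta/\sigma_N)=O_p(N^{-1/4})$, with total variance $1+o_p(1)$. By Lyapunov's theorem, its conditional law converges to $N(0,1)$ in probability. Since $U_N$ is $\mathcal F$-measurable, the joint convergence follows. Together with (A6) and Step 3, this proves (3).

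*Step 7: symmetric designs.* For $j\notin\alpha^*$, reflecting the $j$th covariate preserves the law of the data and every $J_i$, and reverses the sign of $\hat g_j$. Thus $(g_N)_j=0$. The same symmetry gives $\mathcal I_{jk}=0$ for $k\ne j$. So $\Pi$ is diagonal and supported outside $\alpha^*$, and $\Pi g_N=0$. ∎

## Appendix C. Proofs of the Selection Results

In both theorems $\sigma_N+\lambda_N\to\infty$. We take $M=\min(\sigma_N+\lambda_N,N^{1/4})^{1/4}$, so that the remainder in (3) is $o_p(\sigma_N+\lambda_N)$.

**Proof of Theorem 2.** Let $a_N=\|\Pi g_N\|+\sigma_N$. By (2), every subsequence has a further subsequence along which $\Pi g_N/a_N\to\gamma$, $\sigma_N/a_N\to s$, and $q_N\to q$ locally uniformly. Here $\|\gamma\|+s=1$, and $q(\Pi U)>0$ almost surely. Provided only that $\lambda_N=O(\sigma_N)$, Theorem 1 gives
$$\frac{\tilde l_\alpha-\tilde l_{\alpha'}}{a_N}\ \xrightarrow{\ d\ }\ Y=\gamma^TU+s\,q(\Pi U)^{1/2}W.\tag{A7}$$

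Replacing $(U,W)$ by $(-U,-W)$ shows that $Y$ is symmetric. It has no atoms and is unbounded above: condition on $U$ if $s>0$, and use $\|\gamma\|=1$ if $s=0$. Since $\lambda_N/a_N\to0$, the selection probability tends to $P(Y>0)=1/2$ along the subsequence, and hence along the whole sequence.

In the symmetric case, $\Pi U_N=\mathcal I_{jj}^{-1}(U_N)_je_j$, where $e_j$ is the $j$th coordinate vector. The second claim follows from (3) with $c_N=q_N(e_j)^{1/2}\mathcal I_{jj}^{-1/4}$. ∎

**Proof of Theorem 3.** Suppose that $\lambda_N=O(\sigma_N)$ along a subsequence. Apply (A7) with $\alpha'=\alpha^*$. Since $Y$ is unbounded above, $\alpha$ beats $\alpha^*$ with probability bounded away from zero along a further subsequence. This proves part 1.

Under the hypotheses of part 2 or part 3, (2) and (3) give $\tilde l_\alpha-\tilde l_{\alpha^*}=o_p(\lambda_N)$ for every correct $\alpha$. So $\alpha^*$ beats every overfitted model with probability tending to one.

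For an incorrect $\alpha$, strict concavity of the expected log-likelihood gives $l(\hat\beta_{\alpha^*})-l(\hat\beta_\alpha)\ge cN$ with probability tending to one. By Lemma 2, $\tilde l_{\alpha^*}-\tilde l_\alpha\ge cN/2$ when $K_0$ is large. This exceeds the difference in penalties, which is $o(N)$. ∎

**Proof of Remark 1.** Shrink a cell by the factor $1-t/(\rho\Delta)$ about the center of its ball. By convexity, the result stays at distance at least $t$ from the boundary of the cell. So the $t$-neighborhood of all cell boundaries has volume $O(t/\Delta)$.

By Fubini's theorem, the integral of $\mu_\tau(t)$ over the intercept is $O(t/\Delta)$. By Markov's inequality, (A5) fails only on a set of intercepts of measure $O(1/M)$. Every subsequence has a further subsequence along which these measures are summable. Along it, almost every intercept eventually satisfies (A5), by the Borel–Cantelli lemma, and the proof of Theorem 2 applies. This gives convergence in measure. ∎
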